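\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lnorm}[1]{\|#1\|_{L_2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Chop}{Chop}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title[A Noncommutative Borell Inequality]{A Noncommutative Borell Inequality for\\ Equivariant Functions into Rectangular Matrices}
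\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a sharp Gaussian noise stability inequality for functions with values in the real or complex $n\times p$ matrices of operator norm at most $1$. If $p\geq19(n+1)$, then at every correlation in $(0,1)$ the polar factor of a Gaussian matrix is the stablest such function that is equivariant under signed permutations of the rows (with fourth roots of unity as signs in the complex case). For any $p\geq n+2$ the same holds in an explicit range of correlations. Equivariance cannot be dropped, and square matrices are not covered.

A Majority is Stablest theorem for equivariant matrix-valued functions follows. For $p\geq Cn$, where $C$ is an absolute constant, we combine it with the Unique Games Theorem to find the exact approximation threshold of rank-$p$ synchronization over $O(n)$ and $U(n)$.
\end{abstract}
\maketitle

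\section{Introduction}

\subsection{A noncommutative Borell theorem}

Borell's inequality \cite{Bor85} implies that the sign of a linear function has the largest Gaussian noise stability among mean zero functions with values in $[-1,1]$. Together with an invariance principle, it gives the Majority is Stablest Theorem \cite{MOO10}, and hence the Unique Games hardness \cite{KKMO07} of improving on the Goemans--Williamson algorithm \cite{GW95}.

Heilman \cite{Hei16}, initially with Vidick, began to carry this argument over to matrix-valued functions, motivated by the hardness of noncommutative optimization problems. The majorization principle of that paper replaces a bounded function on the cube by a nearly bounded function of random matrices, whose values are in effect $n\times p$ matrices with $p$ much larger than $n$. It is observed in \cite[Remark 4.2]{Hei16} that the other half of the argument is missing: no analogue of Borell's inequality was known for $n>1$. In this paper we prove such an analogue, and we derive an optimal hardness result from it.

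Let $\F$ be $\R$ or $\C$, and let $\beta=\dim_{\R}\F$. For $n\leq p$, let $\M$ be the space of $n\times p$ matrices over $\F$, and let $\B\subseteq\M$ be the unit ball of the operator norm. The noise stability of $f\colon\R^m\to\M$ is
$$\Stab_\rho(f):=\frac1n\,\E\Re\Tr\big(f(x)f(y)^*\big),$$
where $x,y$ are $\rho$-correlated standard Gaussian vectors. The matrix version of the sign function is the \emph{polar factor}
$$h(X):=(XX^*)^{-1/2}X,\qquad X\in\M,$$
with $h(X):=0$ if $X$ has rank less than $n$. Identifying $\M$ with $\R^{\beta np}$, we write
$$J(\rho)=J_{n,p}(\rho):=\Stab_\rho(h).$$

A first guess is that $h$ is the stablest mean zero function into $\B$. This guess is wrong. Anticommuting matrices can produce $n$ orthonormal rows from a single Gaussian vector, and the resulting function is more stable than $h$ (Corollary \ref{cor:nosym}). We therefore generalize a different form of the balance condition, namely oddness. Let $\Gamma$ be the finite group of $n\times n$ matrices with exactly one nonzero entry in each row and column, these entries being in $\{\pm1\}$ if $\F=\R$ and in $\{\pm1,\pm\sqrt{-1}\}$ if $\F=\C$. We call $f\colon\R^m\to\M$ \emph{equivariant} if there is a homomorphism $\pi\colon\Gamma\to O(m)$ such that
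$$f(\pi(U)x)=Uf(x),\qquad\forall\,U\in\Gamma,\ x\in\R^m.$$
For instance, $h$ is equivariant, with $\pi(U)X=UX$. In a hardness reduction this condition can be enforced by folding.

\begin{theorem}[\textbf{Noncommutative Borell Inequality}]\label{thm:main}
Let $p\geq n+2$, let $\mu:=(n+1)/(p-n-1)$, and let $0<\rho<1$. Assume that
\begin{equation}\label{eq:cond}
(1+2\mu)\Big(\frac43+8\mu\Big)<1+\rho^{-2}.
\end{equation}
This assumption holds for every $0<\rho<1$ if $p\geq19(n+1)$. Then for every $m$ and every measurable equivariant $f\colon\R^m\to\B$,
$$\Stab_\rho(f)\leq J_{n,p}(\rho).$$
Equality holds if and only if $f(x)=h(X(x))$ almost everywhere, where $X\colon\R^m\to\M$ is linear and $X(x)$ is a standard Gaussian matrix.
\end{theorem}

\begin{remark}
If $p\geq19(n+1)$, then $\mu\leq1/18$ and the left side of \eqref{eq:cond} is at most $160/81<2$. In general it is at most $4(1+2\mu)^2$, so \eqref{eq:cond} holds whenever $\rho\leq\frac{p-n-1}{2(p+n+1)}$. Negative correlations are also covered, since $\Stab_{-\rho}(f)\geq-\Stab_\rho(f)\geq J(-\rho)$.
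\end{remark}

There is a corresponding statement on discrete product spaces. Noise stability and low-degree influences on these spaces are recalled in Section \ref{sec:product}.

\begin{theorem}[\textbf{Noncommutative Majority is Stablest}]\label{thm:mis}
Let $n,p,\rho$ be as in Theorem \ref{thm:main}, let $\Omega$ be a finite set on which $\Gamma$ acts, and let $\epsilon>0$. There exist $d\in\mathbb{N}$ and $\tau>0$ such that the following holds for all $m$. Suppose $f\colon\Omega^m\to\B$ satisfies $f(Ux_1,\ldots,Ux_m)=Uf(x)$ for all $U\in\Gamma$, and $\max_i\Inf_i^{\leq d}f\leq\tau$. Then
$$\Stab_\rho(f)\leq J_{n,p}(\rho)+\epsilon.$$
\end{theorem}

\begin{example}
Let $\Omega$ be the set of vectors in $\F^n$ whose real coordinates are all $\pm1$, so that $\Omega^m$ is a Boolean cube. Divide the $m$ voters into $p$ equal groups, let the $j^{th}$ column of $X$ be the sum of the votes in group $j$, and let $f=h(X)$. For $n=p=1$ and $\F=\R$ this is the majority function. By symmetry $\Inf_i^{\leq d}f\leq dp/m$, and by the central limit theorem $\Stab_\rho(f)\to J(\rho)$ as $m\to\infty$. So Theorem \ref{thm:mis} is sharp.
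\end{example}

The closest earlier results concern $n=1$ and $\F=\R$. There $h(x)=x/|x|$, and its optimality is the vector-valued Borell conjecture of Hwang, Neeman, Parekh, Thompson and Wright \cite{HNP23}. Improving on \cite{Hei23}, Heilman \cite{Hei26} proved that conjecture for $|\rho|\leq0.5843$ when $p=3$ and for $|\rho|\leq3/5$ when $p\geq4$. We know of no previous sharp inequality of this kind for $n\geq2$. In the different setting of partitions, Lu \cite{Lu26} also uses a symmetry assumption to restore the optimality of a natural candidate.

The proof of Theorem \ref{thm:main} runs as follows. The Ornstein--Uhlenbeck operator satisfies $T_\rho h=Wh$, where $W(X)$ is a positive definite $n\times n$ matrix. We use $W$ as a Lagrange multiplier for the constraint $ff^*\leq I$. The operator $W-T_\rho$ annihilates $hA$ for every constant matrix $A$, and equivariance lets us choose $A$ so that $f-hA$ has no Hermite terms of degree $0$ or $1$. It then suffices to show that $W-T_\rho$ is positive in degrees two and higher. To this end we bound $W$ from below by a function of $XX^*$, using a monotone coupling of singular values (Lemma \ref{lem:weight}). We then bound $(XX^*)^{-1}$ by the number operator, using a matrix Hardy inequality (Lemma \ref{lem:hardy}).

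For $n=1$, the weight $W$ and a lower bound of the same shape as Lemma \ref{lem:weight} appear in \cite[Lemmas 3.2 and 3.3]{Hei26}. There they come from hypergeometric formulas, and they are combined with a decomposition into spheres and a numerical operator norm estimate. The use of a Hardy inequality to prove that a map like $x/|x|$ is a minimizer goes back at least to J\"ager and Kaul \cite{JK83}.

\subsection{Applications}

An instance of \emph{rank-$p$ synchronization} consists of a finite set of vertices and a finitely supported probability distribution on triples $(u,v,U)$. Here $u\neq v$ are vertices, and $U$ is in $O(n)$ if $\F=\R$ and in $U(n)$ if $\F=\C$. Its value is
\begin{equation}\label{eq:opt}
\mathrm{OPT}:=\max_{Y_u\in\M,\ Y_uY_u^*=I}\ \mathop{\E}_{(u,v,U)}\Big(1-\frac{1}{4n}\|Y_u-UY_v\|_2^2\Big),
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The real case with $n=p=1$ contains MAX-CUT, and the case $p=n$ is synchronization over the orthogonal or unitary group. For $p>n$, \eqref{eq:opt} is the rank-constrained (Burer--Monteiro) form of the semidefinite relaxation of that problem; see \cite{MMMO17}. Define
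$$\alpha_{n,p}:=\min_{0\leq\rho\leq1}\frac{1+J_{n,p}(\rho)}{1+\rho},$$
and let $\rho_*\in(0,1)$ attain this minimum.

\begin{theorem}[\textbf{Approximation Threshold for Synchronization}]\label{thm:sync}
Fix $n,p$ and $\epsilon>0$.
\begin{itemize}
\item[(i)] Let $n,p,\rho$ be as in Theorem \ref{thm:main}. Given the Unique Games Theorem (Theorem \ref{thm:ug}), it is NP-hard to distinguish $\mathrm{OPT}\geq\frac{1+\rho}{2}-\epsilon$ from $\mathrm{OPT}\leq\frac{1+J(\rho)}{2}+\epsilon$.
\item[(ii)] There is an absolute constant $C\geq38$ such that, if $p\geq Cn$, a randomized polynomial time algorithm finds a solution of expected value at least $(\alpha_{n,p}-\epsilon)\mathrm{OPT}$. If $\mathrm{OPT}\geq\frac{1+\rho}{2}$ with $\rho\geq\rho_*$, the expected value is at least $\frac{1+J(\rho)}{2}-\epsilon$.
\end{itemize}
In particular, for $p\geq Cn$ the optimal approximation ratio is $\alpha_{n,p}$, and
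\begin{equation}\label{eq:alpha}
\alpha_{n,p}=1-\frac{n+2-\beta}{16p}+O\big((n/p)^{3/2}\big).
\end{equation}
\end{theorem}

The algorithm is the polar rounding of Bandeira, Kennedy and Singer \cite{BKS16}, who analyzed it for general positive semidefinite objectives. The new point in (ii) is a constraint by constraint analysis. Each constraint is described by an $n\times n$ correlation matrix, and we show that scalar matrices determine the worst case (Lemma \ref{lem:round}). For comparison, the guarantee of \cite[Theorem 7]{MMMO17} for local maxima of the real problem \eqref{eq:opt} is the ratio $1-\frac{n+1}{2p-n-1}$. For $n=1$, $\F=\R$ and $p\geq3$, the sharp ratio is due to \cite{Hei26}. Raghavendra's theorem \cite{Rag08} gives optimal algorithms for general constraint satisfaction problems, but it does not evaluate their ratios.

\begin{remark}
Our method does not reach square matrices, because $(XX^*)^{-1}$ is not integrable when $p=n$. We do not know whether Theorem \ref{thm:main} holds for $p=n\geq2$, and we have not optimized the constant $19$. We also do not evaluate the particular bound in \cite[Corollary 4.1]{Hei16}, whose polynomials need not be equivariant. Our passage from discrete to Gaussian inputs uses the vector-valued invariance principle instead.
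\end{remark}

\section{Definitions, background and notation}

\subsection{Matrices}

We assume $p\geq n+2$ from now on. We regard $\M$ as a real Euclidean space with inner product $\Re\Tr(AB^*)$. Gradients, Laplacians and standard Gaussians refer to this structure. In particular, each entry of a standard Gaussian matrix has second absolute moment $\beta$. For $X\in\M$ we always write $S:=XX^*$. If $X$ is standard Gaussian, then $1/(S^{-1})_{ii}$ is the squared distance from row $i$ to the span of the other rows, so
\begin{equation}\label{eq:chi}
1/(S^{-1})_{ii}\sim\chi^2_{\beta(p-n+1)}.
\end{equation}
It follows that $\Tr S^{-1}$ times any polynomial is integrable. Constants implied by $O(\cdot)$ are absolute unless a subscript is shown.

\subsection{Hermite expansions}

For $f,g\colon\R^m\to\M$, let $\langle f,g\rangle:=\frac1n\E\Re\Tr(f(x)g(x)^*)$ with $x$ standard Gaussian, and let $\Lnorm{f}^2:=\langle f,f\rangle$. Let $P_k$ be the projection onto Hermite polynomials of degree $k$. The number operator and the Ornstein--Uhlenbeck operator are
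$$N=\sum_kkP_k=-\Delta+x\cdot\nabla,\qquad T_\rho f(x)=\sum_k\rho^kP_kf(x)=\E_z f\big(\rho x+\sqrt{1-\rho^2}\,z\big).$$
Then $\Stab_\rho(f)=\langle f,T_\rho f\rangle$. Since $h$ is odd and $hh^*=I$ almost everywhere,
\begin{equation}\label{eq:J}
J(\rho)=\sum_{k\text{ odd}}w_k\rho^k,\qquad w_k:=\Lnorm{P_kh}^2,\qquad\sum_kw_k=1.
\end{equation}
The linear map $P_1h$ commutes with left and right multiplication by unitary matrices over $\F$. Therefore
\begin{equation}\label{eq:c1}
P_1h(X)=c_1X,\qquad c_1=\E\Tr S^{1/2}/\E\Tr S>0.
\end{equation}

\subsection{Equivariant functions}

The proof of Theorem \ref{thm:main} uses equivariance only through the following lemma.

\begin{lemma}\label{lem:linear}
Let $f\colon\R^m\to\B$ be equivariant. Then $\E f=0$. After adding unused variables, $P_1f=XA$, where $A$ is a constant $p\times p$ matrix and $X$ is a standard Gaussian matrix that depends linearly on $x$.
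\end{lemma}

\begin{proof}
Taking $U=-I$ shows that $\E f=0$. Let $\mathcal{L}$ be the $\F$-vector space of real linear maps $L\colon\R^m\to\F^n$ such that $L\circ\pi(U)=UL$ for all $U\in\Gamma$. The columns of $P_1f$ belong to $\mathcal{L}$. For $L,L'\in\mathcal{L}$, the matrix $\E LL'^*$ commutes with $\Gamma$, so it equals $\beta\,(L,L')I$ for a scalar $(L,L')$. This defines an inner product on $\mathcal{L}$. If $\F=\C$, taking $U=\sqrt{-1}\,I$ also gives $\E LL'^T=0$. So an orthonormal family in $\mathcal{L}$ consists of independent standard Gaussian vectors. Take as the columns of $X$ an orthonormal basis of the span of the columns of $P_1f$, completed to $p$ columns by new Gaussian vectors.
\end{proof}

\subsection{Functions of singular values}

Let $\mathcal{C}:=\{\sigma\in\R^n\colon\sigma_1>\cdots>\sigma_n>0\}$. Call $X\in\M$ \emph{regular} if its vector of singular values is in $\mathcal{C}$. The other matrices form an algebraic set of codimension at least two. Let $\Phi$ be a smooth function of the singular values, and let $X$ be regular with $S=V\diag(\sigma_i^2)V^*$. Then
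\begin{equation}\label{eq:grad}
\nabla\Phi(X)=V\diag(\partial_i\Phi)V^*\,h(X).
\end{equation}
Under Lebesgue measure, the singular values have density proportional to $\prod_i\sigma_i^{\beta(p-n+1)-1}\prod_{i<j}(\sigma_i^2-\sigma_j^2)^\beta$, and their gradients are orthonormal. Hence
\begin{equation}\label{eq:lap}
\Delta\Phi=\sum_i\big(\partial_i^2\Phi+2b_i\,\partial_i\Phi\big),\qquad b_i(\sigma):=\frac{\beta(p-n+1)-1}{2\sigma_i}+\sum_{j\neq i}\frac{\beta\sigma_i}{\sigma_i^2-\sigma_j^2}.
\end{equation}

\subsection{Product spaces and invariance}\label{sec:product}

Let $\Omega$ be a finite set with the uniform measure. Let the coordinates of $\chi\colon\Omega\to\R^{|\Omega|-1}$ be an orthonormal basis of the mean zero real functions on $\Omega$. Every $f\colon\Omega^m\to\M$ can be written uniquely as $f(x)=Q_f(\chi(x_1),\ldots,\chi(x_m))$, where $Q_f$ is a polynomial that is affine in each of its $m$ vector arguments. For $A\subseteq\{1,\ldots,m\}$, let $f_A$ be the sum of the terms that involve exactly the arguments in $A$. With the norm normalized as above, define
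$$T_\rho f:=\sum_A\rho^{|A|}f_A,\qquad\Stab_\rho(f):=\langle f,T_\rho f\rangle,\qquad\Inf_i^{\leq d}f:=\sum_{A\ni i,\ |A|\leq d}\Lnorm{f_A}^2.$$
Then $T_\rho f(x)=\E_yf(y)$, where $y$ is a \emph{$\rho$-correlated copy} of $x$, obtained by resampling each coordinate independently with probability $1-\rho$. Viewed as a function on Gaussian space, $Q_f$ has the same norm and the same noise stability as $f$. We use the following form of the invariance principle of \cite{MOO10}.

\begin{theorem}[{\cite[Theorem 3.6]{IM12}}]\label{thm:inv}
Fix $\Omega$, $d\in\mathbb{N}$, $\delta>0$, and a Lipschitz function $\Psi\colon\M\to\R$. There exists $\tau>0$ such that, for every $m$ and every $f\colon\Omega^m\to\M$ with $\deg Q_f\leq d$, $\Lnorm{f}\leq1$ and $\max_i\Inf_i^{\leq d}f\leq\tau$, we have $|\E\Psi(f)-\E\Psi(Q_f)|\leq\delta$.
\end{theorem}

\subsection{Unique Games}

A Unique Games instance with alphabet size $m$ is a bipartite graph together with a permutation $\pi_{vw}$ of $\{1,\ldots,m\}$ for each edge $(v,w)$. A labeling $\eta$ of the vertices satisfies this edge if $\eta(v)=\pi_{vw}(\eta(w))$. The value of the instance is the largest fraction of edges satisfied by a labeling. The following statement was conjectured by Khot \cite{Kho02} and is proven in the recent preprint \cite{Ope26}. We use it only for Theorem \ref{thm:sync}(i).

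\begin{theorem}[\textbf{Unique Games Theorem}]\label{thm:ug}
For every $\delta>0$ there exists $m$ such that it is NP-hard to distinguish instances with alphabet size $m$ and value at least $1-\delta$ from those with value at most $\delta$.
\end{theorem}

\section{The Borell Inequality}

Throughout this section, $X$ denotes a block of $\beta np$ coordinates of $x\in\R^m$, and
$$r:=\beta(p+n+1),\qquad\ell(k):=(1+2\mu)\Big(\frac43+4\mu k\Big).$$
So \eqref{eq:cond} says that $\ell(2)<1+\rho^{-2}$.

\subsection{A matrix Hardy inequality}

\begin{lemma}[\textbf{Matrix Hardy Inequality}]\label{lem:hardy}
For every $F\colon\R^m\to\M$ in the domain of $N^{1/2}$,
$$r\langle F,S^{-1}F\rangle\leq\sum_{k\geq0}\ell(k)\Lnorm{P_kF}^2.$$
\end{lemma}

\begin{proof}
Both sides are sums over the columns of $F$. So, by Fatou's lemma, it suffices to consider a polynomial $F\colon\R^m\to\F^n$ with $\E|F|^2=1$. Let
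$$D^2:=\E|\nabla F|^2,\qquad g^2:=\E F^*S^{-1}F,\qquad b^2:=\E|F|^2\Tr S^{-1}.$$
We must show that $rg^2\leq\ell(D^2)$. Let $q:=\beta(p-n+1)-2\geq\beta(p-n-1)$.

Let $K$ be a constant self-adjoint matrix. The derivative of $KS^{-1}X$ in the direction $Z\in\M$ is
$$KS^{-1}Z(I-X^*S^{-1}X)-KS^{-1}XZ^*S^{-1}X.$$
As real linear maps of $Z$, these two terms have traces $\beta(p-n)\Tr(KS^{-1})$ and $(2-\beta)\Tr(KS^{-1})$. Thus
\begin{equation}\label{eq:div}
\dive(KS^{-1}X)=q\Tr(KS^{-1}).
\end{equation}
We apply the Gaussian integration by parts formula $\E\Re\Tr(\mathcal{V}X^*)=\E\dive\mathcal{V}$ to two vector fields $\mathcal{V}$. To justify this, first replace $S^{-1}X$ by $(S+\delta I)^{-1}X$. This matrix and its first derivatives are $O_{n,p}(1+\Tr S^{-1})$ uniformly in $\delta>0$, so dominated convergence applies as $\delta\to0$.

First let $\mathcal{V}=|F|^2S^{-1}X$. Since $\|S^{-1}X\|_2^2=\Tr S^{-1}$, \eqref{eq:div} and the Cauchy--Schwarz inequality give $qb^2\leq n+2Db$. Hence
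\begin{equation}\label{eq:b}
b\leq\sqrt{n/q}+2D/q.
\end{equation}
Next let $\mathcal{V}=FF^*S^{-1}X$. If $(E_a)$ is the standard real orthonormal basis of $\M$, we get
$$1=qg^2+\E\sum_a\Re\big[(E_aX^*S^{-1}F)^*\partial_aF\big]+\E\sum_a\Re\big[(\partial_aF)^*S^{-1}XE_a^*F\big].$$
We have $\sum_a|E_aX^*S^{-1}F|^2=\beta nF^*S^{-1}F$ and $\sum_a|S^{-1}XE_a^*F|^2=\beta|F|^2\Tr S^{-1}$. Therefore
$$qg^2\leq1+\sqrt{\beta n}\,Dg+\sqrt\beta\,Db.$$
Put $y:=\sqrt q\,g$ and $z:=D\sqrt{\beta n/q}$. By \eqref{eq:b}, the last inequality implies $(y-1-z)(y+1)\leq2\beta D^2/q$. If $y>1+z$, then $y+1+z\leq2(y+1)$. So in all cases
$$y^2\leq(1+z)^2+\frac{4\beta D^2}{q}\leq\frac43+4z^2+\frac{4\beta D^2}{q}\leq\frac43+4\mu D^2.$$
Multiplying by $r/q\leq1+2\mu$ completes the proof.
\end{proof}

\subsection{Smoothing the polar factor}

For $t>0$ we write $e^{t\Delta/2}\Phi(X)=\E_Z\Phi(X+\sqrt tZ)$, where $Z$ is standard Gaussian. If $\Phi$ depends only on singular values, then so does $e^{t\Delta/2}\Phi$. Call such a function \emph{increasing} if $\Phi(\sigma)\leq\Phi(\sigma')$ whenever $\sigma,\sigma'\in\mathcal{C}$ and $\sigma_i\leq\sigma_i'$ for all $i$. The next lemma is the standard comparison argument for Dyson-type diffusions, applied to the process studied in \cite{Bru89,KO01}.

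\begin{lemma}\label{lem:mono}
If $\Phi$ is bounded, continuous and increasing, then $e^{t\Delta/2}\Phi$ is increasing.
\end{lemma}

\begin{proof}
A Brownian motion in $\M$ that starts at a regular matrix stays regular, since it does not hit an algebraic set of codimension at least two. By It\^o's formula and \eqref{eq:lap}, its singular values satisfy $d\sigma=dB+b(\sigma)\,dt$, where $B$ is a standard Brownian motion in $\R^n$. Since $b$ is smooth on $\mathcal{C}$, the solution is determined by its starting point and the path of $B$. We may therefore drive two solutions, with $\sigma(0)\leq\sigma'(0)$ coordinatewise, by the same $B$.

Their difference $\delta=\sigma'-\sigma$ solves $\dot\delta=A(t)\delta$, where $A(t)$ is the average of the Jacobian matrix of $b$ over the segment from $\sigma(t)$ to $\sigma'(t)$. This segment lies in the convex set $\mathcal{C}$. For $i\neq j$,
$$\frac{\partial b_i}{\partial\sigma_j}=\frac{2\beta\sigma_i\sigma_j}{(\sigma_i^2-\sigma_j^2)^2}>0.$$
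A linear system with continuous coefficients and nonnegative off-diagonal entries preserves the nonnegative orthant. So $\Phi(\sigma(t))\leq\Phi(\sigma'(t))$, and we take expected values.
\end{proof}

\begin{lemma}[\textbf{Lower Bound for the Multiplier}]\label{lem:weight}
Let $0<\rho<1$ and $t:=\rho^{-2}-1$. For every regular $X$ we have $T_\rho h(X)=W(X)h(X)$, where $W(X)$ is self-adjoint, commutes with $S$, and satisfies
$$(I+rtS^{-1})^{-1/2}\leq W(X)\leq I.$$
\end{lemma}

\begin{proof}
For $s\geq0$, let $\phi_s(X):=\Tr(S+rsI)^{1/2}$. Then $\phi_0$ is Lipschitz, with gradient $h$ almost everywhere. Since $h$ is homogeneous of degree zero, $T_\rho h=e^{t\Delta/2}h=\nabla e^{t\Delta/2}\phi_0$. By \eqref{eq:grad}, this equals $Wh$ with
$$W=V\diag\big(\partial_ie^{t\Delta/2}\phi_0\big)V^*.$$
We have $W\leq I$ because $T_\rho h(X)\in\B$. Also $\partial_i\phi_t=(1+rt\sigma_i^{-2})^{-1/2}$. So it suffices to show that $e^{t\Delta/2}\phi_0-\phi_t$ is increasing.

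Let $u_i:=\sigma_i^2$. For a smooth function $g$, \eqref{eq:lap} gives
$$\Delta\sum_ig(u_i)=\sum_i\big[2\beta(p-n+1)g'(u_i)+4u_ig''(u_i)\big]+4\beta\sum_{i<j}\frac{u_ig'(u_i)-u_jg'(u_j)}{u_i-u_j}.$$
Let $s>0$ and $g(u)=\sqrt{u+rs}$. Then $\partial_s\phi_s=r\sum_ig'(u_i)$ and $g'(u)=\frac1\pi\int_0^\infty(u+rs+z^2)^{-1}dz$. Writing $a:=rs+z^2$ and $y_i:=(u_i+a)^{-1}$, we obtain
$$(\Delta-2\partial_s)\phi_s=\frac1\pi\int_0^\infty\Big[\big(2\beta(p-n+1)-4-2r\big)\sum_iy_i+4a\sum_iy_i^2+4\beta a\sum_{i<j}y_iy_j\Big]dz.$$
Since $ay_j\leq1$ for all $j$, the derivative of the integrand with respect to $y_i$ is at most
$$2\beta(p-n+1)-4-2r+8+4\beta(n-1)=4-4\beta\leq0.$$
As $y_i$ decreases with $\sigma_i$, the function $(\Delta-2\partial_s)\phi_s$ is increasing. It is also $O_{n,p}(s^{-1/2})$, uniformly in $X$. Differentiating $e^{(t-s)\Delta/2}\phi_s$ in $s$ gives
$$e^{t\Delta/2}\phi_0-\phi_t=\frac12\int_0^te^{(t-s)\Delta/2}(\Delta-2\partial_s)\phi_s\,ds,$$
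and the right side is increasing by Lemma \ref{lem:mono}.
\end{proof}

\subsection{Proof of the inequality}

By Lemma \ref{lem:linear} and a rotation of $\R^m$, Theorem \ref{thm:main} follows from the next statement. In the equality case, \eqref{eq:c1} shows that the Gaussian matrix is $P_1f/c_1$, so it does not involve the added variables.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:cond}. Let $f\colon\R^m\to\B$ satisfy $\E f=0$ and $P_1f=XA$ for a constant matrix $A$. Then $\Stab_\rho(f)\leq J(\rho)$. Equality holds if and only if $f=h(XO)$ almost everywhere, for a constant $p\times p$ matrix $O$ with $OO^*=I$.
\end{theorem}

\begin{proof}
Let $t$ and $W$ be as in Lemma \ref{lem:weight}. Left multiplication by $W(X)$ is a bounded positive operator on $\M$-valued $L_2$ functions, which we also denote by $W$. Let $\Lambda:=(1+t\ell(N))^{-1/2}$. By Lemmas \ref{lem:weight} and \ref{lem:hardy}, for every $G\in L_2$,
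$$\Lnorm{W^{-1}\Lambda G}^2\leq\Lnorm{\Lambda G}^2+rt\langle\Lambda G,S^{-1}\Lambda G\rangle\leq\Lnorm{G}^2.$$
So $\Lambda=WR$ for a contraction $R$, and $\Lambda^2=WRR^*W\leq W^2$. The square root is operator monotone, so
\begin{equation}\label{eq:key}
\Lambda\leq W.
\end{equation}
For $k\geq2$ we have $\ell(k)\leq\frac k2\ell(2)$. By \eqref{eq:cond} and Bernoulli's inequality,
\begin{equation}\label{eq:bern}
1+t\ell(k)<1+\frac k2(\rho^{-4}-1)\leq\rho^{-2k}.
\end{equation}

Let $F:=f-c_1^{-1}h(X)A$. By \eqref{eq:c1}, $P_0F=P_1F=0$. The self-adjoint operator $W-T_\rho$ annihilates $h(X)A$. So \eqref{eq:key} and \eqref{eq:bern} give
$$\langle f,(W-T_\rho)f\rangle=\langle F,(W-T_\rho)F\rangle\geq\sum_{k\geq2}\big[(1+t\ell(k))^{-1/2}-\rho^k\big]\Lnorm{P_kF}^2\geq0,$$
and the last inequality is strict unless $F=0$. Since $ff^*\leq I$ and $W>0$,
$$\Stab_\rho(f)\leq\frac1n\E\Tr(Wff^*)\leq\frac1n\E\Tr W=\langle h,Wh\rangle=J(\rho).$$
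If equality holds, then $f=h(X)O$ with $O=A/c_1$, and $ff^*=I$ almost everywhere. The first row of $h(X)$ is uniformly distributed on the unit sphere, so $OO^*=I$. Then $f=h(XO)$. The converse is clear.
\end{proof}

\begin{cor}[\textbf{Functions without Symmetry}]\label{cor:nosym}
Let $\F=\R$, $p\geq38$ and $0<\rho<1$. Every $f\colon\R^m\to\B$ with $\E f=0$ satisfies $\Stab_\rho(f)\leq J_{1,p}(\rho)$. This bound is attained if $2^n$ divides $p$. If $n\geq2$, then $J_{n,p}(\rho)<J_{1,p}(\rho)$.
\end{cor}

\begin{proof}
When $n=1$ and $\F=\R$, every linear function has the form $XA$ after adding variables and rotating. So the bound follows by applying Theorem \ref{thm:general} to each row of $f$. If $2^n$ divides $p$, the Hurwitz--Radon construction gives $O_1,\ldots,O_n\in O(p)$ with $O_iO_j^T+O_jO_i^T=0$ for $i\neq j$. The function of a row vector $x\in\R^p$ whose rows are $xO_i/|x|$ then takes values in $\B$ and attains the bound. If $h$ attained it, then by the equality case and \eqref{eq:c1} each row of $h(X)$ would be parallel to the same row of $X$. This is impossible for $n\geq2$, since the rows of $X$ are almost surely not orthogonal.
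\end{proof}

\section{Noncommutative Majority is Stablest}

We now follow the smoothing and truncation argument of \cite{MOO10}, checking that each step preserves equivariance.

\begin{proof}[Proof of Theorem \ref{thm:mis}]
For $A\in\M$, let $\Chop(A)$ be the nearest point of $\B$ in Hilbert--Schmidt norm, and let $\Psi(A):=n^{-1/2}\|A-\Chop(A)\|_2$. Then $\Chop(UA)=U\Chop(A)$ for all $U\in\Gamma$. Choose $0<\gamma<1$ such that $\rho^k(1-\gamma^{2k})\leq\epsilon/3$ for all $k$. Let
$$g:=\sum_{|A|\leq d}\gamma^{|A|}f_A,\qquad Q:=Q_g.$$
Since $\Lnorm{f}\leq1$,
\begin{equation}\label{eq:mis1}
\Stab_\rho(f)\leq\Stab_\rho(Q)+\epsilon/3+\rho^d.
\end{equation}

The action of $\Gamma$ preserves the uniform measure on $\Omega$, so $\chi(U\omega)=\pi(U)\chi(\omega)$ for an orthogonal representation $\pi$ of $\Gamma$. By uniqueness, $Q_f$ is equivariant for the direct sum of $m$ copies of $\pi$. The same then holds for its homogeneous parts, for $Q$, and for $\Chop(Q)$. By Theorem \ref{thm:main} and the Cauchy--Schwarz inequality,
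\begin{equation}\label{eq:mis2}
\Stab_\rho(Q)\leq J(\rho)+2\big(\E\Psi(Q)^2\big)^{1/2}.
\end{equation}

The function $T_\gamma f$ takes values in $\B$, and $\Lnorm{g-T_\gamma f}\leq\gamma^d$. So $\E\Psi(g)\leq\gamma^d$. By Theorem \ref{thm:inv}, $\E\Psi(Q)\leq2\gamma^d$ if $\tau$ is small enough in terms of $d$. On the other hand, $Q$ is the image under $T_\gamma$ of a function of norm at most $1$, and $\Psi(Q)\leq n^{-1/2}\|Q\|_2$. So hypercontractivity \cite{Nel73} gives $\E\Psi(Q)^s\leq1$ for $s=1+\gamma^{-2}>2$. By H\"older's inequality,
$$\E\Psi(Q)^2\leq(2\gamma^d)^{(s-2)/(s-1)}.$$
Choosing $d$ large in \eqref{eq:mis1} and \eqref{eq:mis2} completes the proof.
\end{proof}

\section{The Approximation Threshold for Synchronization}

Note that the quantity averaged in \eqref{eq:opt} equals $\frac12+\frac1{2n}\Re\Tr(UY_vY_u^*)$.

\subsection{Hardness}

We use the reduction of \cite{KKMO07}, with long codes over $\Gamma$.

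\begin{proof}[Proof of Theorem \ref{thm:sync}(i)]
Let $d,\tau$ be given by Theorem \ref{thm:mis} for $\Omega=\Gamma$, acted on by left multiplication. Take an instance from Theorem \ref{thm:ug} with $\delta$ small. For each right vertex $w$ and each $x\in\Gamma^m$ with $x_1=I$, introduce a vertex $(w,x)$. A solution $Y$ defines equivariant functions
$$f_w\colon\Gamma^m\to\B,\qquad f_w(x):=x_1Y_{(w,\,x_1^{-1}x)}.$$
Choose a uniformly random edge $(v,w)$, and then a uniformly random edge $(v,w')$ at $v$. Choose $x\in\Gamma^m$ uniformly, and let $y$ be a $\rho$-correlated copy of $x$. Let $a_j:=x_{\pi_{vw}(j)}$ and $b_j:=y_{\pi_{vw'}(j)}$. Output the triple
$$\big((w,a_1^{-1}a),\ (w',b_1^{-1}b),\ a_1^{-1}b_1\big),$$
which compares $f_w(a)$ with $f_{w'}(b)$. The two vertices coincide with probability at most $|\Gamma|(\frac{1+\rho}2)^m$. Since $m\geq1/\delta$, this tends to zero with $\delta$, so discarding such triples has a negligible effect. Ignoring this effect, the value of $Y$ is
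$$\frac12+\frac12\E_v\Stab_\rho(g_v),\qquad g_v(x):=\E_{w\mid v}\,f_w\big((x_{\pi_{vw}(j)})_{j=1}^m\big).$$
Each $g_v$ is equivariant and takes values in $\B$.

Suppose a labeling $\eta$ satisfies a $1-\delta$ fraction of the edges. Let $f_w(x)$ be $x_{\eta(w)}$, padded with $p-n$ zero columns. Both chosen edges are satisfied with probability at least $1-2\delta$, and $\frac1n\E\Tr(x_iy_i^*)=\rho$. So $\mathrm{OPT}\geq(1-2\delta)\frac{1+\rho}{2}$.

Conversely, suppose $Y$ has value greater than $\frac{1+J(\rho)}2+\epsilon$. Then $\Stab_\rho(g_v)>J(\rho)+\epsilon$ with probability at least $\epsilon$. For each such $v$, Theorem \ref{thm:mis} gives an index $\eta(v)$ with $\Inf_{\eta(v)}^{\leq d}g_v>\tau$. Influences are convex and at most $1$. So, with probability at least $\tau/2$ over $w$, the index $j=\pi_{vw}^{-1}(\eta(v))$ satisfies $\Inf_j^{\leq d}f_w\geq\tau/2$. Each $w$ has at most $2d/\tau$ such indices; let $\eta(w)$ be one of them, chosen at random. The expected fraction of satisfied edges is at least $\epsilon\tau^2/(4d)$, which exceeds $\delta$ when $\delta$ is small.
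\end{proof}

\subsection{Expansion of the polar factor}

From now on $\lambda:=n/p$ is assumed to be smaller than a suitable absolute constant. Functions are defined on $\M$, and equivariance refers to $\pi(U)X=UX$. Let $\tilde X:=X/\sqrt{\beta p}$ and
$$H:=P_3(\tilde X\tilde X^*\tilde X)=\tilde X\tilde X^*\tilde X-\frac{p+n+2-\beta}{p}\,\tilde X.$$

\begin{lemma}\label{lem:expand}
The function $R_0:=h-\tilde X+\frac12H$ satisfies $\Lnorm{NR_0}=O(\lambda)$.
\end{lemma}

\begin{proof}
Let $s_i:=\sigma_i/\sqrt{\beta p}$. For $z\geq0$,
\begin{equation}\label{eq:conc}
\mathbb{P}\big(\max_i|s_i-1|>\sqrt{2\lambda}+z\big)\leq2e^{-pz^2/2}.
\end{equation}
For $\F=\R$ this follows from \cite[Corollary 5.35]{Ver12}. For $\F=\C$, apply that result to the real $2n\times p$ matrix formed by the real and imaginary parts of $X$, whose extreme singular values enclose those of $X/\sqrt2$. Hence $\E\max_i|s_i-1|^8=O(\lambda^4)$. By \eqref{eq:chi} we have $\E s_n^{-16}\leq\E(\beta p\Tr S^{-1})^8=O(n^8)$, and by \eqref{eq:conc} we have $\mathbb{P}(s_n<1/2)\leq2e^{-p/32}$. The Cauchy--Schwarz inequality then gives $\E s_n^{-8}=O(1)$.

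The smooth functions $(S+\delta I)^{-1/2}X=\frac2\pi\int_0^\infty(S+(\delta+z^2)I)^{-1}X\,dz$ have $j^{th}$ derivatives of size $O_{n,p}(\sigma_n^{-j})$ for $j=1,2$, uniformly in $\delta>0$. By dominated convergence, $h$ is in the domain of $N$, and $Nh$ may be computed pointwise at regular matrices. By homogeneity $Nh=-\Delta h=-\nabla\Delta\sum_i\sigma_i$. So \eqref{eq:grad} and \eqref{eq:lap} give $Nh=V\diag(e_i)V^*h$, where
$$e_i=\frac{\beta(p-n+1)-1}{\sigma_i^2}+\sum_{j\neq i}\frac{2\beta}{(\sigma_i+\sigma_j)^2}=(1+O(\lambda))s_i^{-2}.$$
Thus $NR_0=Nh-\tilde X+\frac32H$ has the same form, with diagonal entries
$$s_i^{-2}-\tfrac52s_i+\tfrac32s_i^3+O(\lambda)(s_i^{-2}+s_i)=O\big((s_i-1)^2+\lambda\big)(s_i^{-2}+s_i).$$
Here we used that $s^{-2}-\frac52s+\frac32s^3$ has a double zero at $s=1$. The moment bounds above complete the proof.
\end{proof}

\subsection{Matrix correlations}

Let $K$ be an $n\times n$ matrix of operator norm at most $1$. Define
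$$T_KF(X):=\E_ZF\big(KX+(I-KK^*)^{1/2}Z\big),\qquad\kappa:=\frac1n\Re\Tr K,\qquad\nu:=\frac1n\|K-\kappa I\|_2^2.$$
Then $\kappa^2+\nu=\frac1n\Tr KK^*\leq1$. We compare $T_K$ with $T_\kappa$ through the symmetric bilinear form
$$\D(F,G):=\tfrac12\langle F,(T_K-T_\kappa)G\rangle+\tfrac12\langle G,(T_K-T_\kappa)F\rangle.$$

\begin{lemma}\label{lem:second}
If $F,G\in L_2$ are equivariant, then
$$|\D(F,G)|\leq\nu\sum_{k\geq2}\binom k2\Lnorm{P_kF}\Lnorm{P_kG}.$$
\end{lemma}

\begin{proof}
The operator $T_K$ preserves Hermite degree, so we may assume that $F=P_kF$ and $G=P_kG$. Identify $F$ and $G$ with their coefficient tensors in the real tensor product $\M^{\otimes k}\otimes\M$. Then $T_K$ acts as $(K^*)^{\otimes k}\otimes I$, where matrices act on $\M$ from the left \cite[Chapter 4]{Jan97}. Let $E:=K^*-\kappa I$, and let $E_j$ denote its action on the $j^{th}$ factor. Telescoping twice,
$$(K^*)^{\otimes k}-\kappa^kI=\kappa^{k-1}\sum_jE_j+\sum_{j<l}E_jB_{jl}E_l,$$
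where each $B_{jl}$ is a contraction.

Equivariance says that $F$ and $G$ are fixed by $U^{\otimes(k+1)}$ for all $U\in\Gamma$. In an inner product of such tensors, a matrix $A$ acting on one factor may therefore be replaced by the average of $UAU^*$ over $\Gamma$, which is $\frac1n(\Tr A)I$. Taking $A=E+E^*$ shows that the first sum contributes nothing to $\D(F,G)$. Taking $A=EE^*$ and $A=E^*E$ gives $\Lnorm{E_j^*F}=\sqrt\nu\Lnorm{F}$ and $\Lnorm{E_lG}=\sqrt\nu\Lnorm{G}$. So each term of the second sum contributes at most $\nu\Lnorm{F}\Lnorm{G}$.
\end{proof}

Define $\theta(z):=z^3$ for $\frac12\leq z\leq1$ and $\theta(z):=(3z-1)/4$ for $-1\leq z\leq\frac12$. Then $\theta$ is convex, and $z^3-\theta(z)=(1+z)(z-\frac12)^2\geq0$ on $[-1,\frac12]$.

\begin{lemma}\label{lem:cubic}
We have $\Lnorm{H}^2=\frac{n+2-\beta}{p}+O(\lambda^2)$ and
$$\D(H,H)\geq\Lnorm{H}^2\big(\theta(\kappa)-\kappa^3+\nu/24\big).$$
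\end{lemma}

\begin{proof}
By Wick's formula, $\langle H,T_KH\rangle$ is a sum over the pairings of the three factors of one copy of $\tilde X\tilde X^*\tilde X$ with those of a correlated copy. Six pairings contribute if $\F=\R$, and two if $\F=\C$. They give
$$np^3\langle H,T_KH\rangle=\begin{cases}p(p+1)\Tr K\,\Tr KK^*+p(p+3)\Tr KK^*K,&\F=\R,\\ \Re\big(p^2\Tr K\,\Tr KK^*+p\Tr KK^*K\big),&\F=\C.\end{cases}$$
Taking $K=I$ gives the norm of $H$. With $\kappa_3:=\frac1n\Re\Tr KK^*K$, it follows that
$$\langle H,T_KH\rangle=\Lnorm{H}^2\big[a\kappa(\kappa^2+\nu)+(1-a)\kappa_3\big]$$
for some $a\in[\frac13,1]$. It suffices to show that $\kappa_3\geq\theta(\kappa)$ and $\kappa(\kappa^2+\nu)\geq\theta(\kappa)+\nu/8$.

Take a singular value decomposition $K=U_1\diag(z_i)U_2^*$, and let $d_i:=\Re(U_2^*U_1)_{ii}\in[-1,1]$. Let $\zeta$ take the value $\pm z_i$ with probability $(1\pm d_i)/(2n)$. Then $\E\zeta=\kappa$, and $\kappa_3=\E\zeta^3\geq\E\theta(\zeta)\geq\theta(\kappa)$.

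The second inequality is clear if $\kappa\geq1/8$. If $\kappa<1/8$, then $\nu\leq1-\kappa^2$ gives
$$\big(\tfrac18-\kappa\big)\nu\leq(1+\kappa)\big(\tfrac18-\kappa\big)(1-\kappa)\leq(1+\kappa)\big(\kappa-\tfrac12\big)^2=\kappa^3-\theta(\kappa),$$
as required.
\end{proof}

Define $\check J(z):=\alpha_{n,p}(1+z)-1$ on $[-1,\rho_*]$ and $\check J(z):=J(z)$ on $[\rho_*,1]$. By \eqref{eq:J}, $J$ is convex on $[0,1]$ and $J(z)\geq z$ on $[-1,0]$. The line $\alpha_{n,p}(1+z)-1$ is tangent to $J$ at $\rho_*$. So $\check J$ is convex and nondecreasing, and
\begin{equation}\label{eq:env}
\alpha_{n,p}(1+z)-1\leq\check J(z)\leq J(z),\qquad\forall\,z\in[-1,1].
\end{equation}

\begin{lemma}[\textbf{Reduction to Scalar Correlations}]\label{lem:round}
If $\lambda$ is smaller than an absolute constant, then $\langle h,T_Kh\rangle\geq\check J(\kappa)$ for every $K$ of operator norm at most $1$.
\end{lemma}

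\begin{proof}
We first show that
\begin{equation}\label{eq:gap}
J(\kappa)-\check J(\kappa)\geq w_3\big(\kappa^3-\theta(\kappa)\big).
\end{equation}
This follows from \eqref{eq:env} if $\kappa\geq1/2$, so let $\kappa<1/2$. For odd $k$, let $L_k$ be the affine function that agrees with $z^k$ at $-1$ and at $1/2$. Then $L_3(\kappa)=\theta(\kappa)$. By convexity and \eqref{eq:env}, $\check J(\kappa)\leq\sum_kw_kL_k(\kappa)$. The derivative of $(1+z^k)/(1+z)$ is a sum of terms $z^{2j}((2j+2)z-(2j+1))$, each of which is nonpositive for $z\leq1/2$. Hence $\kappa^k\geq L_k(\kappa)$ for all odd $k$, and \eqref{eq:gap} follows.

Let $R$ be the component of $R_0$ orthogonal to $H$, so that $h=\tilde X-cH+R$ for a real number $c$. Since $H$ is an eigenfunction of $N$, Lemma \ref{lem:expand} gives $\Lnorm{NR}=O(\lambda)$ and $\Lnorm{(c-\frac12)H}=O(\lambda)$. Let $\omega:=\Lnorm{cH}^2$. Then $\omega\leq w_3$, and $\lambda/5\leq\omega\leq\lambda$ by Lemma \ref{lem:cubic}. By Lemmas \ref{lem:second} and \ref{lem:cubic},
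\begin{align*}
\langle h,T_Kh\rangle-J(\kappa)=\D(h,h)&=c^2\D(H,H)-2\D(cH,R)+\D(R,R)\\
&\geq-w_3\big(\kappa^3-\theta(\kappa)\big)+\nu\Big(\frac{\lambda}{120}-O(\lambda^{3/2})\Big).
\end{align*}
The last term is nonnegative for small $\lambda$. Adding \eqref{eq:gap} completes the proof.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:sync}(ii) and of \eqref{eq:alpha}]
If the number of columns in \eqref{eq:opt} is unrestricted, we obtain a semidefinite program in the blocks $Y_uY_v^*$. Solve it up to a small additive error, obtaining matrices $V_u$ with $n$ rows and $V_uV_u^*=I$. Let $Z$ be a standard Gaussian matrix with $p$ columns, and output $Y_u:=h(V_uZ)$.

Fix a triple $(u,v,U)$ and let $K:=UV_vV_u^*$. This triple contributes $(1+\kappa)/2$ to the semidefinite program. The pair $(V_uZ,UV_vZ)$ has the law of the pair of Gaussian matrices in the definition of $T_K$, and $UY_v=h(UV_vZ)$. So, by Lemma \ref{lem:round}, the expected contribution of the triple after rounding is at least $(1+\check J(\kappa))/2$. By Jensen's inequality, the expected value of the output is at least
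$$\tfrac12\big(1+\check J(2\,\mathrm{OPT}-1)\big),$$
up to an arbitrarily small error. Independent uniformly random $Y_u$ show that $\mathrm{OPT}\geq1/2$. Both assertions of (ii) now follow from \eqref{eq:env} and the definition of $\check J$. Part (i) with $\rho=\rho_*$ shows that the ratio $\alpha_{n,p}$ is optimal.

Finally, Lemmas \ref{lem:expand} and \ref{lem:cubic} give $w_3=\frac{n+2-\beta}{4p}+O(\lambda^{3/2})$ and $\sum_{k\geq5}w_k=O(\lambda^2)$. By \eqref{eq:J},
$$\frac{1+J(\rho)}{1+\rho}=1-w_3\,\rho(1-\rho)+O(\lambda^2),\qquad0\leq\rho\leq1.$$
Minimizing over $\rho$ proves \eqref{eq:alpha}.
\end{proof}

\end{document}
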